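# Beta coalescents in the ancestral process of high-dimensional particle filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the genealogy of the bootstrap particle filter with multinomial resampling, run on observations drawn from its own model. Rubenthaler showed that the classical transition formula for the ancestral process fails when weights are inherited. We prove an asymptotic replacement, in which the merger rates are read from the information that later observations carry about one hidden state. It requires a law of large numbers and a weak forgetting condition on the model. We apply it to $d$ independent copies of a stationary model, filtered from the steady state with $N=\lceil e^{Rd}\rceil$ particles. We assume geometric forgetting, moment and non-degeneracy conditions, which hold for the stable scalar linear Gaussian model. There are then explicit constants $I<R_c$ such that the genealogy converges to a Beta$(2-\alpha,\alpha)$ coalescent for $I<R<R_c$, and to Kingman's coalescent for $R\ge R_c$. We find $\alpha$, the exact time scale, and the limit law of the depth of the whole tree. The horizon is any fixed multiple of the time scale.

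## 1. Introduction

### 1.1. Description of the problem

Resampling gives every particle of a particle filter a parent, so each run produces a family tree. This tree determines how far back the filter can smooth and how much memory its paths occupy. Koskela, Jenkins, Johansen and Spanò [KJJS20] analysed it with a formula of neutral population genetics [Möh98], which expresses merger probabilities through offspring numbers. Rubenthaler [Rub23] disproved that formula for inherited weights, by exhibiting a discrepancy of about four per cent in a two-state example.

This raises two questions. What should replace the formula? Can inheritance change the limiting tree, and not only a constant?

We answer both for correctly specified filters, over horizons comparable to the coalescence time. Theorem 2.1 gives the replacement. Theorem 3.1, our main result, shows that in high-dimensional product models there is a whole range of exponential sample sizes in which the limit has multiple mergers. The range depends on all future observations. Two Gaussian filters with the same one-step weights can therefore have different limits, on time scales that differ by a power of $N$.

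### 1.2. Description of the mathematical model

The signal $(S_t)_{t\ge0}$ is a Markov chain with kernel $K$. Given the signal, the observations $Y_t$ are independent, with densities $g(S_t,\cdot)>0$. All spaces are standard Borel, and the model may depend on $N$.

The initial information $\mathcal Y_0$ is either trivial or generated by observations $(Y_t)_{t<0}$ of the same model. For a stationary model, we call the second choice the *steady state*. We set
$$\mathcal Y_t=\mathcal Y_0\vee\sigma(Y_0,\dots,Y_{t-1}),\qquad \mathcal Y=\mathcal Y_\infty,\qquad \mu_t=\mathrm{Law}(S_t\mid\mathcal Y_t),\qquad g_t=g(\cdot,Y_t).$$

**Algorithm 1** (bootstrap filter).

1. Draw $X_0^{(1)},\dots,X_0^{(N)}$ independently from $\mu_0$.
2. For $t=0,\dots,T-1$, and independently for each $i$, choose a parent $a_t^{(i)}=j$ with probability proportional to $g_t(X_t^{(j)})$. Then draw $X_{t+1}^{(i)}$ from $K(X_t^{(j)},\cdot)$.

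For $t\le w<\infty$, let $h_{t,w}$ be the density of $\mathrm{Law}(S_t\mid\mathcal Y_w)$ with respect to $\mu_t$. We assume throughout that the density $h_t=h_{t,\infty}$ also exists. Our results are expressed through
$$H_t=h_t(S_t),\qquad W_t=\frac{H_t}{N+H_t}.$$
These variables involve the true signal and no particle.

The closest earlier result is [KJJS24], written in response to [Rub23]. It gives a Kingman limit on a random clock defined by conditional merger probabilities, and verifies its assumptions under strong mixing. For softly killed Fleming–Viot systems on compact domains, Tough [Tou23] obtains a Wright–Fisher limit by weighting particles with a principal eigenfunction. We borrow this idea, with $h_t$ as the weight. The function $h_t$ also governs the lognormal limit of [BDD14], proved under uniform mixing. For potentials bounded above and below, [JMR15] states an $O(N\log N)$ bound on the mean depth. The non-compact estimates of [DGJ26] concern depths small compared with $N$. None of these works obtains multiple mergers.

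In high dimension, the collapse of a single weighting step is studied in [BLB08], and the sample size needed for one importance sampling step in [CD18]. Beta coalescents arise from heavy-tailed, non-inherited offspring numbers in [Sch03].

Section 2 states the new formula, Section 3 treats high dimension, and the Appendix contains the technical proofs. We write $[n]=\{1,\dots,n\}$ and $(x)_b$ for the falling factorial. The letters $c,C$ denote positive constants independent of $N$.

## 2. The genealogical process and its transition formula

Let $G_r^{(n,N)}$ be the partition of $[n]$ that groups particles $1,\dots,n$ of generation $T$ by their ancestor in generation $T-r$. Suppose that the partition $\eta$ has $k$ blocks, made of $b_1,\dots,b_k$ blocks of $\xi$. Given the offspring numbers $\nu^{(i)}$ of one generation, the formula refuted in [Rub23] assigns to the transition from $\xi$ to $\eta$ the probability
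$$\frac1{(N)_{b_1+\dots+b_k}}\sum_{i_1,\dots,i_k\text{ distinct}}(\nu^{(i_1)})_{b_1}\cdots(\nu^{(i_k)})_{b_k}.\tag{2.1}$$

We make two assumptions as $N\to\infty$.

**Hypothesis 1.** There are positive numbers $c_N\to0$ and a finite measure $\Lambda^*$ on $[0,1)$ such that, for all $\tau>0$ and all integers $j\ge1$,
$$\sum_{t=1}^{\lfloor\tau/c_N\rfloor}\mathbb E(W_t^j\mid S_{t-1},\mathcal Y)\longrightarrow\tau\int x^{j-1}\Lambda^*(dx)\quad\text{in }L^1 .$$

**Hypothesis 2.** We have $\mathbb EW_0\to0$. There are integers $\ell_N\ge1$ with $\ell_Nc_N\to0$ and $\beta(\ell_N)\to0$, where
$$\beta(\ell)=\sup_t\mathbb E\,\mu_t(|h_t-h_{t,t+\ell}|).$$

In the $\Lambda$-coalescent [Pit99, Sag99], any given $i\ge2$ blocks out of $b$ merge at rate $\lambda_{b,i}=\int x^{i-2}(1-x)^{b-i}\Lambda(dx)$. Kingman's coalescent is the case $\Lambda=\delta_0$.

**Theorem 2.1.** *Assume Hypotheses 1 and 2, and let $c_NT\to\tau\in(0,\infty)$. Fix $n$ and $0<t_1<\dots<t_k<\tau$. The conditional law of $(G^{(n,N)}_{\lfloor t_j/c_N\rfloor})_{j\le k}$ given $\mathcal Y$ converges in probability to the law of the $\Lambda$-coalescent on $[n]$ at times $t_1,\dots,t_k$, where $\Lambda(dx)=(1-x)\Lambda^*(dx)$.*

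The proof is in Section 4.3. In the steady state, the replacement for (2.1) is thus
$$\lambda_{b,i}=\lim_{N\to\infty}c_N^{-1}\,\mathbb E\big[W_0^{\,i-1}(1-W_0)^{b-i+1}\big].$$

*Remark 2.2.* Take a stationary ergodic model that does not depend on $N$, in the steady state, with $\mathbb EH_0<\infty$. Then $\mathbb E|NW_0-H_0|\to0$ and $N\,\mathbb EW_0^2\to0$. The ergodic theorem gives Hypothesis 1 with $c_N=\mathbb EH_0/N$ and $\Lambda^*=\delta_0$. Martingale convergence gives Hypothesis 2. So such a model always has a Kingman limit.

## 3. High dimension

### 3.1. Genealogical process in a product model

Fix a stationary model in the steady state, called the *base model*, with invariant law $\bar\mu$. Write $H$ for its variable $H_0$. For $1\le i,j\le\infty$, let $H^{(i,j)}$ be the density of $\mathrm{Law}(S_0\mid Y_t,\,-i\le t<j)$ with respect to $\mathrm{Law}(S_0\mid Y_t,\,-i\le t<0)$, evaluated at $S_0$.

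**Hypothesis 3.** The base model has the following properties.

(a) For some $\rho<1$ and all $i,j$,
$$\int\|K^j(x,\cdot)-\bar\mu\|_{TV}\,\bar\mu(dx)\le C\rho^j,\qquad \mathbb E|\log H-\log H^{(i,j)}|\le C\rho^{\min(i,j)}.$$

(b) We have $h_0>0$, and $\psi(\theta)=\log\mathbb EH^\theta$ is finite on a neighbourhood of $[-1,1]$.

(c) The law of $\log H$ is not carried by an arithmetic progression, and $H$ is not a.s. a function of $S_{-1}$ and the observations.

The function $\psi$ is strictly convex. We set
$$I=\psi'(0),\qquad R_c=\psi'(1),\qquad \gamma(R)=\max_{0\le\theta\le1}\{\theta R-\psi(\theta)\}.$$
Here $I=\mathbb E\log H$ is the mutual information between $S_0$ and $(Y_t)_{t\ge0}$, given $(Y_t)_{t<0}$. For $R>I$ we have $0<\gamma(R)<R$. The expression for $\gamma$ has the form of the channel resolvability exponent of information theory [PTM17].

We run Algorithm 1 on the product of $d$ independent copies of the base model, with $N=\lceil e^{Rd}\rceil$. From now on $H_t$ and $W_t$ refer to the product. Thus $\log H_t$ is a sum of $d$ independent copies of $\log H$.

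### 3.2. Idea of the transition

A particle at $x$ is the ancestor of a fraction roughly $h_t(x)/(N+h_t(x))$ of the population a little later. Mergers are therefore driven by the large deviations of $\log H_t$. For $R>R_c$, the dominant values of $H_t$ are much smaller than $N$, and only pairs merge. For $R<R_c$ they are of order $N$, and one particle founds a positive fraction of the population. Its advantage builds up over many generations, so (2.1) cannot see all of it.

### 3.3. Main result

Let $D_N$ be the least $r$ such that all $N$ particles of generation $T$ have the same ancestor in generation $T-r$, with $D_N=\infty$ if there is none. Let $D_\Lambda$ be the supremum over $n$ of the time at which the $\Lambda$-coalescent on $[n]$ reaches one block. It is finite for the measures below [Sch00].

**Theorem 3.1.** *Assume Hypothesis 3 and fix $R>I$. Set $c_N=\mathbb E[W_0(1-W_0)]$, and let $d\to\infty$ with $c_NT\to\tau\in(0,\infty)$. Then the conclusion of Theorem 2.1 holds, with the following $\Lambda$.*

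1. *If $R<R_c$, let $\theta\in(0,1)$ solve $\psi'(\theta)=R$, and put $\alpha=1+\theta$. Then $\Lambda$ is the Beta$(2-\alpha,\alpha)$ law, and*
$$c_N\sim\frac{\Gamma(2-\alpha)\Gamma(\alpha)}{\sqrt{2\pi d\,\psi''(\theta)}}\;e^{-d\gamma(R)}.$$
2. *If $R\ge R_c$, then $\Lambda=\delta_0$. We have $c_N\sim(\mathbb EH)^d/N$ for $R>R_c$, and $c_N\sim(\mathbb EH)^d/(2N)$ for $R=R_c$.*

*In both cases $\min(c_ND_N,\tau)$ converges in law to $\min(D_\Lambda,\tau)$.*

*Proof.* In case 2 we put $\theta=1$.

*Step 1: moments.* We use exponential tilting as in [BR60]. Let $\tilde{\mathbb P}$ have density $H_0^\theta e^{-d\psi(\theta)}$, and let $V=\log(H_0/N)$. For $f\ge0$,
$$\mathbb Ef(V)=N^{-\theta}e^{d\psi(\theta)}\,\tilde{\mathbb E}[e^{-\theta V}f(V)],\qquad N^{-\theta}e^{d\psi(\theta)}\sim e^{-d\gamma(R)}.\tag{3.1}$$
Under $\tilde{\mathbb P}$, $\log H_0$ is a sum of $d$ i.i.d. non-lattice variables with mean $\psi'(\theta)$ and variance $v=\psi''(\theta)$. Stone's local limit theorem [Sto65] states that, for each $\delta>0$ and uniformly in $y$,
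$$\sqrt{2\pi vd}\;\tilde{\mathbb P}\big(\log H_0-d\psi'(\theta)\in[y,y+\delta]\big)-\delta e^{-y^2/(2vd)}\to0 .$$

In case 1, the function $e^{-\theta y}(1+e^{-y})^{-j}$ decays exponentially at both ends. The local limit theorem and the substitution $x=(1+e^{-y})^{-1}$ give
$$\mathbb EW_0^j\sim\frac{e^{-d\gamma(R)}}{\sqrt{2\pi vd}}\int_0^1x^{j-1}\,x^{-\theta}(1-x)^{\theta-1}dx .$$

In case 2, $\mathbb EW_0^j=N^{-1}(\mathbb EH)^d\,\tilde{\mathbb E}[W_0^{j-1}(1-W_0)]$. If $R>R_c$, then $W_0\to0$ in $\tilde{\mathbb P}$-probability. If $R=R_c$, the central limit theorem shows that $W_0$ tends in law to the uniform law on $\{0,1\}$.

This proves the asymptotics of $c_N$. It also proves $\mathbb EW_0^j/c_N\to\int x^{j-1}\Lambda^*(dx)$, where $\Lambda^*(dx)=\Lambda(dx)/(1-x)$ is finite.

For later use, (3.1) also gives
$$\mathbb E\min(1,\lambda H_0/N)\ge c\lambda^\theta c_N\qquad(1\le\lambda\le2d^{3/\theta}).\tag{3.2}$$
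Indeed $\log\lambda=o(\sqrt d)$. So $\tilde{\mathbb P}(0\le V+\log\lambda\le1)\ge c/\sqrt d$ in case 1, and $\tilde{\mathbb P}(V+\log\lambda\le0)\ge1/3$ in case 2.

*Step 2: large values are unpredictable.* By Hypothesis 3(c) and the strict Jensen inequality, the base model satisfies
$$b:=\mathbb E\big[\mathbb E(H^{\theta/2}\mid S_{-1},\mathcal Y)^2\big]<e^{\psi(\theta)}.$$
Fix $j$ and put $k_t=\mathbb E(W_t^j\mid S_{t-1},\mathcal Y)$. We have $W_t\le(H_t/N)^{\theta/2}$, so $\mathbb Ek_t^2\le N^{-\theta}b^d$. Given $\mathcal Y$, the signal is Markov. For $t\ge1$, conditioning on $\mathcal Y$ and $S_0,\dots,S_{t-1}$ and applying Cauchy–Schwarz gives $\mathbb E[W_0W_t]\le N^{-\theta}(be^{\psi(\theta)})^{d/2}$. By Step 1, for large $d$,
$$\mathbb Ek_0^2\le c_Ne^{-cd},\qquad\sup_{t\ge1}\mathbb E[W_0W_t]\le c_Ne^{-cd}.\tag{3.3}$$

*Step 3: Hypotheses 1 and 2.* Take $\ell=d^3$. In the base model,
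$$\mathbb E\mu_0(|h_0-h_{0,\ell}|)=2\,\mathbb E(1-H^{(\infty,\ell)}/H)_+\le C\rho^\ell.$$
Total variation is subadditive over products. Hence Hypothesis 3(a) gives three facts about the product model, with $\varepsilon_d=Cd\rho^\ell$:

- (i) $\beta(\ell)\le\varepsilon_d$.
- (ii) $\log H_t$ is within $\varepsilon_d$ in $L^1$ of a function of $(S_u,Y_u)_{|u-t|\le\ell}$.
- (iii) Two $[0,1]$-valued functions, of $(S_u,Y_u)_{u\le t}$ and of $(S_u,Y_u)_{u\ge t+\ell}$ respectively, have covariance at most $\varepsilon_d$ in absolute value.

Hypothesis 2 follows from (i) and Step 1.

Let $F(y)=y\,(y/(N+y))^j$, which is $(j+1)$-Lipschitz. With the kernel $Q_t$ of Section 4.1, $k_0=[Q_{-1}F(h_0)/Q_{-1}h_0](S_{-1})$. Define $k_0'\in[0,1]$ by replacing $h_0$ with $h_{0,\ell}$. Given $\mathcal Y$, the density of $S_{-1}$ with respect to $\mu_{-1}$ is $Q_{-1}h_0$. It follows that
$$\mathbb E|k_0-k_0'|\le\mathbb E\mu_0\big(|F(h_0)-F(h_{0,\ell})|+|h_0-h_{0,\ell}|\big)\le(j+2)\varepsilon_d .$$
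The variable $k_0'$ depends only on times before $\ell$. For $t\ge3\ell$, (ii) and (iii) therefore give $\mathrm{Cov}(k_0,k_t)=\mathrm{Cov}(k_0,W_t^j)=O(\varepsilon_d)$. By (3.3),
$$\mathrm{Var}\sum_{t=1}^Tk_t\le6\ell T\,\mathbb Ek_0^2+CT^2\varepsilon_d\to0 .$$
With Step 1, this proves Hypothesis 1. So Theorem 2.1 applies.

*Step 4: the whole tree.* Let $0<t<t+\varepsilon<\tau$. The whole population cannot coalesce before a sample does. Letting the sample size grow gives $\limsup\mathbb P(c_ND_N\le t)\le\mathbb P(D_\Lambda\le t)$.

Conversely, put $s=T-\lfloor(t+\varepsilon)/c_N\rfloor$ and $r=s+\lfloor t/c_N\rfloor$. Group generation $r$ into families by ancestor in generation $s$. Let $B$ be the event that the largest family has frequency at least $1-\delta$. Outside $B$, a uniform sample of size $n$ lies in one family with conditional probability at most $(1-\delta)^{n-1}$. Apply Theorem 2.1 with terminal time $r$, and let $n\to\infty$. This gives $\liminf\mathbb P(B)\ge\mathbb P(D_\Lambda\le t)$.

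On $B$, let $\mathcal A$ be the set of particles outside the largest family. Otherwise let $\mathcal A$ be empty. By Lemma 4.6, the probability that $\mathcal A$ has a descendant in generation $T$ vanishes as $d\to\infty$ and then $\delta\to0$. Hence $\liminf\mathbb P(c_ND_N\le t+\varepsilon)\ge\mathbb P(D_\Lambda\le t)$. ∎

**Corollary 3.2.** *Let the base model be $S_{t+1}=aS_t+\sqrt s\,U_t$, $Y_t=S_t+U_t'$, with $|a|<1$, $s>0$ and independent standard Gaussian noises. Let $P>0$ solve $P=s+a^2P/(1+P)$, and put $\chi=1+P^2/s$. Then Theorem 3.1 applies, with*
$$\psi(\theta)=\tfrac\theta2\log\chi-\tfrac12\log\big(1-\theta^2(1-\chi^{-1})\big),\qquad I=\tfrac12\log\chi,\qquad R_c=I+\chi-1 .$$

*Proof.* The variance of $\mu_0$ is $P$. The precision $\Omega$ that $(Y_t)_{t\ge0}$ carries about $S_0$ solves $\Omega=1+a^2\Omega/(1+s\Omega)$, so $\Omega=P/s$. The variance of $S_0$ given $\mathcal Y$ is then $P/\chi$. Thus
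$$2\log H=\log\chi+Z_1^2-Z_2^2,$$
where $Z_1,Z_2$ are the standardised prediction and smoothing errors. Their correlation is $\chi^{-1/2}$, and a Gaussian integral gives $\psi$. This proves (b).

The law of $\log H$ given $(S_{-1},\mathcal Y)$ has no atoms, which proves (c).

The first bound in (a) follows from Pinsker's inequality. Both Riccati recursions are contractions, so the finite-window variances converge geometrically. By orthogonality, the finite-window errors converge geometrically in $L^2$. The second bound follows. ∎

For example, compare $(a^2,s)=(0,\tfrac14)$ with $(a^2,s)=(\tfrac34,\tfrac1{10})$. Both have $P=\frac14$, so a sample from $\mu_t$ receives weights with the same law in the two models. In the first, nothing is inherited and (2.1) is valid. At $R=\frac12$ we find, after rounding:

| $(a^2,s)$ | $\chi$ | $I$ | $R_c$ | limit | $\gamma(R)$ |
|---|---|---|---|---|---|
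| $(0,\,1/4)$ | $5/4$ | 0.11 | 0.36 | Kingman | 0.277 |
| $(3/4,\,1/10)$ | $13/8$ | 0.24 | 0.87 | Beta, $\alpha=1.58$ | 0.080 |

We make no claim for $R\le I$, for misspecified models, or for horizons much longer than $1/c_N$.

## 4. Appendix

We assume Hypotheses 1 and 2, and $c_NT\to\tau$.

### 4.1. Masses and ancestral lines

Put $Q_t(x,dx')=g_t(x)K(x,dx')/\mu_t(g_t)$. By Bayes' formula, for $t\le w\le\infty$, the law of $(S_0,\dots,S_t)$ given $\mathcal Y_w$ is
$$\mu_0(dx_0)\,Q_0(x_0,dx_1)\cdots Q_{t-1}(x_{t-1},dx_t)\,h_{t,w}(x_t).\tag{4.1}$$
So $\mu_{t-1}Q_{t-1}=\mu_t$ and $h_{t-1,w}=Q_{t-1}h_{t,w}$. Given $\mathcal Y$, the signal has kernels $Q_{t-1}(x,dx')h_t(x')/h_{t-1}(x)$. Also $h_{t,w}(x)=\mathbb E(h_t(x)\mid\mathcal Y_w)$ for $\mu_t$-almost every $x$.

The ratio of the estimated likelihood to the true one is
$$z_t=\prod_{u<t}\frac{N^{-1}\sum_ig_u(X_u^{(i)})}{\mu_u(g_u)}.$$
Let $\mathcal G_t$ be generated by $\mathcal Y_t$ and the particle system up to generation $t$, and let $\mathcal F_t=\mathcal G_t\vee\mathcal Y$. Then $z_t$ is $\mathcal F_{t-1}$-measurable. Given $\mathcal F_{t-1}$, the pairs (parent, position) of generation $t$ are i.i.d., with
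$$z_t\,\mathbb P\big(a_{t-1}^{(i)}=j,\ X_t^{(i)}\in dx\mid\mathcal F_{t-1}\big)=\frac{z_{t-1}}N\,Q_{t-1}(X_{t-1}^{(j)},dx).\tag{4.2}$$
By induction, $z_t$ times the empirical measure of the ancestral lines has conditional mean $\mu_0\otimes Q_0\otimes\dots\otimes Q_{t-1}$ given $\mathcal Y$. In particular, identities valid $\mu_t$-almost everywhere hold at the particles.

Define the *mass* of a particle by $v_t^{(i)}=z_th_t(X_t^{(i)})/N$, and put $M_t=\sum_iv_t^{(i)}$. We use three properties.

**(P1)** By (4.2), the expected total mass of the children of a particle, given $\mathcal F_t$, is its own mass. So $M_t$ is an $\mathcal F_t$-martingale with $\mathbb E(M_t\mid\mathcal Y)=1$.

**(P2)** Let $\mathbb P^*$ be the law of the system together with a marked particle $\iota$ of generation $T$, defined by $\mathbb E^*U(\iota)=\mathbb E\sum_iv_T^{(i)}U(i)$. Its density on $\mathcal F_t$ is $M_t$. By (4.1), the observations and the marked ancestral line $(X_t^*)_{t\le T}$ have under $\mathbb P^*$ the joint law of the observations and $(S_t)_{t\le T}$. This is the usual size-biasing [LPP95, ADH10].

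**(P3)** The process $z_t$ is a $\mathcal G_t$-martingale, because $Y_t$ has density $y\mapsto\mu_t(g(\cdot,y))$ given $\mathcal G_t$. This consequence of correct specification takes the place of uniform mixing bounds.

Fix $A>1$, and let $\sigma$ be the first $t\ge1$ with $z_t>A$ or $M_{t-1}>A$. Then $\{t<\sigma\}\in\mathcal F_{t-1}$, and the maximal inequality gives $\mathbb P(\sigma\le T)\le2/A$.

Finally, fix a generation $s$ and give its particles colours $\kappa$ from a fixed finite set. The colours may depend on the genealogy so far and on independent randomness, which we include in $\mathcal G_s$. They are inherited. For $t\ge s$, let $m_t$ be the vector of total masses of the colours, and $q_t$ the vector of their frequencies. By (P1), $m_t$ is a martingale. We write $|m|=\sum_\kappa m(\kappa)$, $\|m\|$ for the Euclidean norm, and $e_\kappa$ for the basis vectors.

### 4.2. Technical Lemmas

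For $f\in C[0,1]$, define the function $k_t^f$ by $k_t^f(S_{t-1})=\mathbb E(W_tf(W_t)\mid S_{t-1},\mathcal Y)$. Put
$$D^f=\max_{t\le T}\Big|\sum_{u=1}^t\big(k_u^f(S_{u-1})-c_N\Lambda^*(f)\big)\Big|.$$

**Lemma 4.1.** *We have $\mathbb ED^f\to0$ and $T=O(N)$. The sum of $\mathbb EW_u$ over $\ell_N+1$ consecutive times in $[0,T]$ tends to $0$ uniformly. For each $\delta>0$,*
$$\mathbb E\sum_{t=1}^T\big(k_t^1\mathbf 1_{\{k_t^1>\delta\}}\big)(S_{t-1})\to0.\tag{4.3}$$

*Proof.* For $f=x^{j-1}$, the partial sums of the $k_u^f$ are monotone. So Hypothesis 1, applied on a fine finite grid, gives $\mathbb ED^f\to0$. Polynomial approximation gives the general case. The claim on consecutive times follows, as $\ell_Nc_N\to0$ and $\mathbb EW_0\to0$. The bounds $k_t^1\le2D^1+Cc_N$ and $\sum_tk_t^1\le C+D^1$ give (4.3).

Finally, $\mathbb E[1/H_t]\le1$ implies $\mathbb P(H_t\ge\frac12)\ge\frac12$, so $\mathbb EW_t\ge1/(4N+2)$. Since $\sum_{t\le T}\mathbb EW_t$ is bounded, $T=O(N)$. ∎

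We measure fluctuations with the convex function $J(y)=\sqrt{1+\|y\|^2}-1$. It lies between $\frac13\min(\|y\|,\|y\|^2)$ and $\min(\|y\|,\|y\|^2)$. Its gradient and Hessian have norm at most $1$, so
$$J(x+y)\le J(x)+\nabla J(x)\cdot y+6J(y).$$
Also $J(\lambda y)\le\max(\lambda,\lambda^2)J(y)$ for $\lambda\ge0$. By convexity, every integrable random vector $V$ satisfies $\mathbb EJ(V-\mathbb EV)\le\mathbb EJ(2V)$. Therefore
$$\mathbb EJ(x+V-\mathbb EV)\le J(x)+24\,\mathbb EJ(V).\tag{4.4}$$
For real $y\ge0$ and $0\le z\le A$ we have
$$J(zy)\le AzJ(y),\qquad J(y)\le y^2/(1+y).\tag{4.5}$$

**Lemma 4.2.** *The following tend to $0$ in probability, uniformly in $t\le T$:*
$$M_0-1,\qquad\max_iv_t^{(i)},\qquad z_t-M_{t-1}\quad(t\ge1),\qquad m_t-z_tq_t\quad(t\ge s+\ell_N).$$

*Proof.* Define $m_{u,w}$ like $m_u$, with $h_{u,w}$ in place of $h_u$. Then $m_{u,u}=z_uq_u$ and $m_{u,\infty}=m_u$. Given $\mathcal F_{u-1}$, $m_{u,w}$ is a sum of $N$ i.i.d. vectors $V_i$, and its mean is $m_{u-1,w}$. By (4.5) and Jensen's inequality,
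$$\mathbb E\Big[\mathbf 1_{\{z_u\le A\}}\sum_iJ(V_i)\Big]\le AN\,\mathbb E\mu_u(J(h_{u,w}/N))\le AN\,\mathbb E\mu_u(J(h_u/N))\le A\,\mathbb EW_u .$$
As $A$ is arbitrary, this proves the claim on the largest mass. Adding the $V_i$ one at a time in (4.4), we get for $s\le r\le t\le w$
$$\mathbb E\Big[J(m_{t,w}-m_{r,w});\ \max_{u\le t}z_u\le A\Big]\le24A\sum_{u=r+1}^t\mathbb EW_u .\tag{4.6}$$

Take $r=t-\ell_N$. By (4.6) and Lemma 4.1, $z_tq_t$ is close in probability to $m_{r,t}$, while $m_t$ and $m_{t-1}$ are close to $m_r$. Moreover $\mathbb E\|m_{r,t}-m_r\|\le\beta(\ell_N)$. This proves the last claim. With one colour and $s=0$, it also proves the third claim for $t\ge\ell_N$.

With one colour, (4.6) remains valid for $r=-1$, if we set $\mathcal F_{-1}=\mathcal Y$ and $m_{-1,w}=1$. This covers $t<\ell_N$ and $M_0$. ∎

Put $Z_t=(z_{t+1},m_t)$, which is $\mathcal F_t$-measurable. For $s<t<\sigma$, $Z_{t-1}$ lies in the compact set $\mathcal K=[0,A]\times\{m\ge0:|m|\le A\}$.

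**Lemma 4.3.** *For $\Phi\in C(\mathcal K)$ and $f\in C[0,1]$, uniformly in $s\le t\le T$,*
$$\mathbb E^*\Big|\sum_{u=s+1}^t\mathbf 1_{\{u<\sigma\}}\Phi(Z_{u-1})\big(k_u^f(X_{u-1}^*)-c_N\Lambda^*(f)\big)\Big|\to0 .$$

*Proof.* Fix $\delta>0$. Let $r_0=s$, and let $r_{j+1}$ be the first time after $r_j$ at which a coordinate of $Z$ differs from its value at $r_j$ by more than $\delta$. Consider the event $B=\{r_L<T,\ r_L+1<\sigma\}$, which belongs to $\mathcal F_{r_L}$.

On $B$, the coordinates of $Z$ make at least $L$ crossings of intervals $[i\delta/2,(i+1)\delta/2]\subset[0,A]$. By (P1) and (P3), each coordinate is a nonnegative martingale of mean at most $1$ in some filtration. Doob's upcrossing inequality gives $\mathbb P(B)\le C_\delta/L$. Since $M_{r_L}\le A$ on $B$, we get $\mathbb P^*(B)\le AC_\delta/L$.

Evaluate $D^f$ and $D^1$ along $X^*$. By (P2), they tend to $0$ in $L^1(\mathbb P^*)$. We have
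$$\sum_{u\le T}|k_u^f(X_{u-1}^*)-c_N\Lambda^*(f)|\le C(1+D^1).$$
Outside $B$, freeze $\Phi(Z)$ on each interval $[r_j,r_{j+1})$. The sum in the statement is then at most $2L\|\Phi\|_\infty D^f+C\omega(\delta)(1+D^1)$ in absolute value, where $\omega$ is the modulus of continuity of $\Phi$. On $B$ it is at most $C(1+D^1)$. Let $N\to\infty$, then $L\to\infty$, then $\delta\to0$. ∎

Let $\Psi$ be a smooth function on the closed positive orthant, bounded together with its derivatives up to order three. Put $\mathcal R(m,y)=\Psi(m+y)-\Psi(m)-\nabla\Psi(m)\cdot y$. With $y=zx/(1-x)$, define
$$\varphi_\kappa(z,m,x)=\frac{\mathcal R(m,ye_\kappa)}{xy}=\frac1x\int_0^1\big(\partial_\kappa\Psi(m+rye_\kappa)-\partial_\kappa\Psi(m)\big)dr .$$
The integral is $O(\min(1,y))$, and $\varphi_\kappa$ extends to a bounded continuous function on $\mathcal K\times[0,1)$. Set
$$\mathcal L\Psi(m)=\sum_\kappa m(\kappa)\int\varphi_\kappa(|m|,m,x)\,\Lambda^*(dx)-\frac{\nabla^2\Psi(m)(m,m)}{2Nc_N}.$$
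By Lemma 4.1, $1/(Nc_N)$ is bounded. We write $U\approx U'$ when $\mathbb E|U-U'|\to0$ uniformly in the time indices, and $\mathbb E_{\mathcal Y}$ for expectation given $\mathcal Y$.

**Lemma 4.4.** *For $s\le t\le T$,*
$$\mathbb E_{\mathcal Y}\sum_{u=s+1}^t\mathbf 1_{\{u<\sigma\}}\big(\Psi(m_u)-\Psi(m_{u-1})\big)\approx c_N\,\mathbb E_{\mathcal Y}\sum_{u=s+1}^t\mathbf 1_{\{u<\sigma\}}\mathcal L\Psi(m_{u-1}).$$

*Proof. Step 1: one particle at a time.* Condition on $\mathcal F_{u-1}$, on the event $\{u<\sigma\}$, and write $\mathbb E'$ for this conditional expectation. Put $m=m_{u-1}$. Then $m_u=\sum_iV_i$, where the $V_i$ are i.i.d. with mean $m/N$. With $B_i=(1-i/N)m+\sum_{j<i}V_j$,
$$\Psi(m_u)-\Psi(m)=\sum_i\big(\Psi(B_i+V_i)-\Psi(B_i+m/N)\big).$$
Since $V_i$ is independent of $B_i$, the linear terms cancel in mean:
$$\mathbb E'\Psi(m_u)-\Psi(m)=\sum_i\mathbb E'\big[\mathcal R(B_i,V_i)-\mathcal R(B_i,m/N)\big].\tag{4.7}$$

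Let $\Gamma_u=\sum_jv_{u-1}^{(j)}k_u^1(X_{u-1}^{(j)})$. Jensen's inequality, (4.2) and (4.5) give
$$NJ(m/N)\le N\,\mathbb E'J(V_1)\le A\Gamma_u.$$
By (4.4), $\mathbb E'J(B_i-m)\le25A\Gamma_u$. Taylor's formula gives
$$|\mathcal R(B_i,y)-\mathcal R(m,y)|\le C\min(1,\|B_i-m\|)\,J(y).$$
So replacing every $B_i$ by $m$ in (4.7) costs at most $C\Gamma_u\min(1,\sqrt{\Gamma_u})$.

Let $\Gamma_u'$ be the part of $\Gamma_u$ that comes from terms with $k_u^1>\delta$. Then $\Gamma_u\le\delta A+\Gamma_u'$, so the cost is at most $C(\sqrt{2\delta A}\,\Gamma_u+2\Gamma_u')$. By (P2) and Lemma 4.1, $\sum_u\mathbb E\Gamma_u$ is bounded and $\sum_u\mathbb E\Gamma_u'\to0$. As $\delta$ is arbitrary, the total cost tends to $0$ in $L^1$.

Next, $N\mathcal R(m,m/N)=\nabla^2\Psi(m)(m,m)/(2N)+O(N^{-2})$. Since $T=O(N)$, this accounts for the last term of $\mathcal L$.

*Step 2: averaging.* Let $\kappa_i$ be the colour of particle $i$ of generation $u$, and $x_i=h_u(X_u^{(i)})/(N+h_u(X_u^{(i)}))$. The remaining term is
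$$\sum_i\mathcal R(m,V_i)=\sum_iv_u^{(i)}x_i\,\varphi_{\kappa_i}(Z_{u-1},x_i).$$
We claim that, inside the sum of the statement, it can be replaced by
$$c_N\sum_\kappa m_{u-1}(\kappa)\int\varphi_\kappa(Z_{u-1},x)\,\Lambda^*(dx).\tag{4.8}$$

Suppose first that $\varphi_\kappa(Z,x)$ has the form $\mathbf 1_{\{\kappa=\kappa_0\}}\Phi(Z)f(x)$. By (4.2), the conditional mean of the difference is
$$\Phi(Z_{u-1})\sum_{j\text{ of colour }\kappa_0}v_{u-1}^{(j)}\big(k_u^f(X_{u-1}^{(j)})-c_N\Lambda^*(f)\big).$$
Multiply by $\mathbf 1_{\{u<\sigma\}}$, sum over $u$, and apply $\mathbb E_{\mathcal Y}$. By (P1) and (P2), the result is $\mathbb E^*(\Sigma\,\mathbf 1_{\{\iota\text{ has colour }\kappa_0\}}\mid\mathcal Y)$, where $\Sigma$ is the sum in Lemma 4.3. It tends to $0$ in $L^1$.

In general, cut $\varphi_\kappa$ off near $x=1$ and apply the Stone–Weierstrass theorem. This approximates $\varphi$ by a finite sum of such products. The error is at most $f_0(x)$, where $f_0\in C[0,1]$ and $\Lambda^*(f_0)$ is as small as we wish. Its total contribution in $L^1$ is at most $2\tau\Lambda^*(f_0)+o(1)$, which proves the claim.

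*Step 3.* Expression (4.8) is $c_N$ times a fixed continuous function of $Z_{u-1}\in\mathcal K$. By Lemma 4.2, we may replace $z_u$ in it by $|m_{u-1}|$. ∎

**Lemma 4.5.** *There is a constant $C$ such that $\limsup_N\max_{t\le T}\mathbb P(M_t<\delta)\le C\delta$ for every $\delta>0$.*

*Proof.* Use one colour, $s=0$ and $\Psi(m)=1/(\delta+m)$. This function is convex, and
$$m\,\varphi(m,m,x)=\frac{m}{(\delta+m)^2}\cdot\frac{m}{\delta(1-x)+m}\le\Psi(m).$$
So $\mathcal L\Psi\le\Lambda^*(1)\Psi$, where $\Lambda^*(1)$ is the total mass of $\Lambda^*$. Since $M_0\to1$, Lemma 4.4 and Gronwall's lemma give
$$\mathbb E\Psi(M_{t\wedge(\sigma-1)})\le e^{\tau\Lambda^*(1)}+o(1).$$
Hence $\mathbb P(M_t<\delta)\le2\delta e^{\tau\Lambda^*(1)}+2/A+o(1)$. Let $A\to\infty$. ∎

### 4.3. Proof of Theorem 2.1

We use the moment duality between $\Lambda$-coalescents and their frequency processes [BL03]. Let $p$ be a law on the colours and $\xi$ a partition of $[n]$. Let $p^\xi$ be the law of the colouring of $[n]$ in which the blocks of $\xi$ receive independent colours of law $p$.

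Fix a function $F$ of the colouring. Put $\Psi_\xi(m)=p^\xi(F)$ with $p=m/|m|$, taking $p$ arbitrary if $m=0$. This function is homogeneous of degree $0$, so $\nabla\Psi_\xi(m)\cdot m=0$ and $\nabla^2\Psi_\xi(m)(m,m)=0$.

Adding $|m|x(1-x)^{-1}e_\kappa$ to $m$ turns $p$ into $(1-x)p+x\delta_\kappa$. Expand over the set $B$ of blocks that use $\delta_\kappa$, and average over $\kappa\sim p$. If $\xi$ has $b$ blocks, and $\xi_B$ is obtained by merging those in $B$, we find
$$\mathcal L\Psi_\xi=\sum_{|B|\ge2}\int x^{|B|}(1-x)^{b-|B|}\,\frac{1-x}{x^2}\,\Lambda^*(dx)\,(\Psi_{\xi_B}-\Psi_\xi)=\sum_{|B|\ge2}\lambda_{b,|B|}(\Psi_{\xi_B}-\Psi_\xi).$$
This is $\sum_\eta\mathbf L(\xi,\eta)\Psi_\eta$, where $\mathbf L$ is the generator matrix of the $\Lambda$-coalescent.

Apply Lemma 4.4 to $\zeta(|m|/\delta)\Psi_\xi(m)$, where $\zeta$ is smooth, vanishes on $[0,\frac12]$ and equals $1$ on $[1,\infty)$. The image of this function under $\mathcal L$ equals $\mathcal L\Psi_\xi$ for $|m|\ge\delta$. It is bounded uniformly in $\delta$ and $N$, because $\mathcal L$ commutes with dilations. By Lemma 4.5, removing the cutoff and the stopping time costs at most $C(\delta+1/A)+o(1)$ in $L^1$, with $C$ independent of $\delta$ and $A$.

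Hence the vector $y_t=(\mathbb E_{\mathcal Y}\Psi_\xi(m_t))_\xi$ satisfies $y_t\approx y_s+c_N\sum_{u=s}^{t-1}\mathbf Ly_u$. With $p_t=m_t/|m_t|$, Gronwall's lemma gives
$$\mathbb E_{\mathcal Y}\,p_t^\xi\approx\sum_\eta e^{(t-s)c_N\mathbf L}(\xi,\eta)\;\mathbb E_{\mathcal Y}\,p_s^\eta .\tag{4.9}$$

Now put $t_0=0$ and $s_j=T-\lfloor t_j/c_N\rfloor$. Give each particle of generations $s_1,\dots,s_k$ an independent label, with the uniform law $\upsilon$ on $[L]$. The $j$-th colouring starts at generation $s_j$. It colours a particle by the labels of its ancestors in generations $s_j,\dots,s_k$. Write $p_{j,t}$ for the corresponding $p_t$, and let $p_{k+1,t}$ be trivial.

The labels of generation $s_j$ are independent of the masses. Given everything else up to that generation, the mass of each new colour has variance at most $M_{s_j}\max_iv_{s_j}^{(i)}$. By Lemmas 4.2 and 4.5,
$$p_{j,s_j}\approx\upsilon\otimes p_{j+1,s_j}.\tag{4.10}$$

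Let $\xi_0$ be the partition into singletons. Generation $T$ is exchangeable given $\mathcal Y$. So, for the first colouring, the conditional law of the colours of particles $1,\dots,n$ is $\mathbb E_{\mathcal Y}\,q_T^{\xi_0}+O(n^2/N)$. Lemmas 4.2 and 4.5 give $q_T\approx p_{1,T}$. Applying (4.9) and (4.10) alternately, we see that this law converges in $L^1$ to
$$\sum_{\xi_1,\dots,\xi_k}\ \prod_{j=1}^ke^{(t_j-t_{j-1})\mathbf L}(\xi_{j-1},\xi_j)\ \ \upsilon^{\xi_1}\otimes\dots\otimes\upsilon^{\xi_k}.$$

Both in the particle system and in this limit, equality of labels recovers the $k$ partitions, except with probability at most $kn^2/L$. Letting $L\to\infty$ completes the proof. ∎

### 4.4. Extinction of small families

**Lemma 4.6.** *In the setting of Theorem 3.1, fix $\varepsilon>0$ and let $r\le T-\varepsilon/c_N$. Let $\mathcal A$ be a $\mathcal G_r$-measurable set of at most $\delta N$ particles of generation $r$. Uniformly in the choice of $\mathcal A$,*
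$$\lim_{\delta\to0}\limsup_{d\to\infty}\mathbb P(\mathcal A\text{ has a descendant in generation }T)=0 .$$

*Proof. Step 1: comparison with a branching process.* Define functions backwards by $w_T=\infty$, $u_t=1-e^{-w_t}$ and $w_{t-1}=Q_{t-1}u_t$. Let $\mathcal A_t$ be the set of descendants of $\mathcal A$ in generation $t$, and put
$$\Theta_t=Az_t\sum_{i\in\mathcal A_t}w_t(X_t^{(i)}).$$
By (4.2), $\mathbb E(e^{-\Theta_t}\mid\mathcal F_{t-1})=(1-y/N)^N$, where
$$y=\frac{z_{t-1}}{z_t}\sum_{j\in\mathcal A_{t-1}}Q_{t-1}(1-e^{-Az_tw_t})(X_{t-1}^{(j)}).$$
If $Az_t\ge1$, concavity gives $y\le\Theta_{t-1}$. Also $(1-y/N)^N\ge e^{-y}(1-y^2/N)\ge e^{-y}-1/N$. Iterating, we get
$$\mathbb P\Big(\mathcal A_T\ne\emptyset,\ \min_{t\le T}z_t\ge1/A\Big)\le\mathbb E\Theta_r+T/N.\tag{4.11}$$
Here $T/N\to0$, since $\gamma(R)<R$. By (P3) and optional stopping,
$$\mathbb P\Big(\min_{t\le T}z_t<1/A\Big)\le\mathbb P(z_T<A^{-1/2})+A^{-1/2}.$$
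By Lemmas 4.2 and 4.5, this is at most $CA^{-1/2}+o(1)$. It remains to bound $\mathbb E\Theta_r$ for fixed $A$.

*Step 2: an energy bound.* This step is modelled on conductance bounds for percolation on trees [Lyo92]. Let $\Delta_{r+1},\dots,\Delta_T$ be nonnegative with sum $1$, where $\Delta_t$ depends only on $\mathcal Y$ and $S_{r+1},\dots,S_t$. Put
$$b_t=1-\Delta_{r+1}-\dots-\Delta_t,\qquad \mathcal Z=N\sum_{t=r+1}^T\Delta_t^2/H_t.$$
The inequality $1-e^{-w}\le2w/(2+w)$ and Cauchy–Schwarz give
$$b_{t-1}^2u_t\le2\Delta_t^2+b_t^2w_t,$$
where the last term is absent for $t=T$. Since $h_t>0$, the expectation of $u_t(S_t)/H_t$ given $\mathcal Y$ and the earlier states is $w_{t-1}(S_{t-1})/H_{t-1}$. Dividing by $H_t$ and summing over $t$, we obtain
$$Nw_r(S_r)/H_r\le2\,\mathbb E(\mathcal Z\mid S_r,\mathcal Y).$$
As $\mathcal A$ is $\mathcal G_r$-measurable, its expected mass is $\mathbb E[z_r\,\#\mathcal A/N]\le\delta$. By (P2), for every $L>0$,
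$$\mathbb E\Theta_r\le2A\big(L\delta+\mathbb E(\mathcal Z-L)_+\big).$$
So it suffices to choose the $\Delta_t$ so that $\mathcal Z$ is uniformly integrable as $d\to\infty$.

*Step 3: choice of the $\Delta_t$.* Let $j_0$ be the least integer with $2^{\theta j_0}\ge d^3$. Place consecutive windows in $(r,T)$, of lengths $n_j=\lfloor\varepsilon/(2j^2c_N)\rfloor$ for $1\le j\le j_0$. In window $j$, put
$$U_t=\min(1,2^jH_t/N),\qquad\Delta_t=\min(b_{t-1},U_t).$$
Put $\Delta_T=b_{T-1}$, and $\Delta_t=0$ at all other times.

Let $B_j$ be the event that the sum of the $U_t$ over window $j$ is less than $1$. Window $j$ contributes at most $2^j$ to $\mathcal Z$, and later times contribute only on $B_j$. Hence
$$\mathcal Z\le2+\sum_{j<j_0}2^{j+1}\mathbf 1_{B_j}+\mathbf 1_{B_{j_0}}N/H_T.\tag{4.12}$$

Inside window $j$, choose $\lfloor n_j/(4\ell)\rfloor$ blocks of length $\ell=d^3$, separated by gaps of length $3\ell$. We have $U_t\le2^{j+1}W_t$, and $2^j$ is at most polynomial in $d$. On each block, Bonferroni's inequality, (3.2) and (3.3) therefore give
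$$\mathbb Ee^{-\sum U_t}\le1-\tfrac12\sum_t\mathbb EU_t+\sum_{t<t'}\mathbb E[U_tU_{t'}]\le1-c\,\ell\,2^{\theta j}c_N .$$
The variable $U_t$ is a $1$-Lipschitz function of $\log H_t$. By facts (ii) and (iii) in the proof of Theorem 3.1, the expectation of the product over the blocks factorises up to $O(T\varepsilon_d)$. Markov's inequality then gives, for large $d$,
$$\mathbb P(B_j)\le C\exp(-c\,2^{\theta j}/j^2)+e^{-d^2}.$$

Thus the sum in (4.12) is bounded in $L^2$, and $\mathbb P(B_{j_0})\le2e^{-d^2}$. By Hypothesis 3(b), $\mathbb E(N/H_T)^p\le e^{Cd}$ for some $p>1$. By Hölder's inequality, the last term of (4.12) tends to $0$ in $L^1$. So $\mathcal Z$ is uniformly integrable. ∎
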